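# SHRINKAGE OR ENHANCEMENT OF LINEARLY DEPENDENT DIFFERENCES IN NONCONVEX REGULARIZED LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimizers of $\|Ax-y\|^2+\beta\sum_i\varphi(g_i^Tx)$ when the potential $\varphi$ is concave beyond a point $\tau$. Nikolova proved that, for large $\beta$, the differences $|g_i^T\hat x|$ at a local minimizer avoid an interval that is independent of the data. For potentials smooth at zero, her theorem requires linearly independent $g_i$, which excludes the usual image models. We remove this requirement. If $\varphi''<0$ beyond $\tau$, every compact subinterval of $(\kappa\tau,\infty)$ is avoided for large $\beta$. Here $\kappa$ is an explicit constant of the family $\{g_i\}$, equal to 1 in the independent case. For injective $A$, no smaller constant works for all potentials. For four-neighbor denoising of large square images with two standard potentials, we determine the lower threshold within a factor 32 and the upper one asymptotically. In that setting, contrary to what was expected, local minimizers can have a difference at the point of greatest concavity, whatever $\beta$ is. Under a mild growth condition, we also obtain a gap for isotropic regularization, and we show that global minimizers avoid any given compact subinterval of $(0,\infty)$ for large $\beta$. Finally, for first-order differences and the usual bounded potentials, we bound the proportion of intermediate differences at a global minimizer independently of the data and of the image size.

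**Key words.** image restoration, edge recovery, nonconvex regularization, local and global minimizers, lower bound theory

**AMS subject classifications.** 49K30, 49N45, 90C26, 94A08

## 1. Introduction

An image or a signal with $p$ samples is often estimated from data $y\in\mathbb R^q$ by minimizing

$$\mathcal F_y(x)=\|Ax-y\|^2+\beta\Phi(x),\tag{1.1}$$

where $A\in\mathbb R^{q\times p}$ describes the observation, $\beta>0$, and

$$\Phi(x)=\sum_{i\in J}\varphi(g_i^Tx),\qquad J=\{1,\dots,r\}.\tag{1.2}$$

The $g_i\in\mathbb R^p$ are nonzero vectors and $\varphi$ is a potential function (PF). We also treat the more general, isotropic form

$$\Phi(x)=\sum_{i\in J}\varphi(\|G_ix\|),\tag{1.3}$$

where the $G_i$ are nonzero matrices, for instance discrete gradients. Table 1.1 lists the standard nonconvex PFs, with the labels used in [7]. For a smooth PF, $\tau$ is its positive inflection point and $\mathcal T$ is the point where $\varphi''$ is smallest.

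**Table 1.1.** *Nonconvex PFs, with the scale parameter normalized to 1.*

| Smooth at zero | $\tau$ | $\mathcal T$ | Nonsmooth at zero ($\tau=0$) |
|---|---|---|---|
| (f5) $t^2/(1+t^2)$ [4] | $1/\sqrt3$ | $1$ | (f8) $\lvert t\rvert^\alpha$, $0<\alpha<1$ |
| (f6) $\log(1+t^2)$ [5] | $1$ | $\sqrt3$ | (f9) $\lvert t\rvert/(1+\lvert t\rvert)$ |
| (f7) $1-e^{-t^2}$ | $1/\sqrt2$ | $\sqrt{3/2}$ | (f10) $\log(1+\lvert t\rvert)$ |

The first two assumptions suffice for our main theorem.

**H1.** *$\varphi$ is even, nondecreasing on $[0,\infty)$, and $\mathcal C^2$ on $(0,\infty)$, and $\varphi(0)=0$.*

**H2.** *There is $\tau\ge0$ such that $\varphi''(t)\le0$ for all $t>\tau$.*

For isotropic models and for the thresholds at global minimizers we use a growth condition.

**H3.** *$\varphi'>0$ on $(0,\infty)$, and there are $\sigma>0$ and $\eta\in(0,\frac12]$ such that $t\varphi''(t)\le-\eta\varphi'(t)$ for all $t\ge\sigma$.*

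All PFs in Table 1.1 satisfy H1–H3 and have $\varphi''<0$ on $(\tau,\infty)$.

Nikolova [7] explained the sharp edges produced by such PFs by exhibiting thresholds $\theta_0<\theta_1$, independent of $y$, such that every local minimizer $\hat x$ satisfies

$$\text{either}\quad|g_i^T\hat x|\le\theta_0\quad\text{or}\quad|g_i^T\hat x|\ge\theta_1\qquad\forall i\in J.\tag{1.4}$$

We call $(\theta_0,\theta_1)$ a *gap*. For PFs nonsmooth at zero she obtained $\theta_0=0$ for arbitrary $g_i$ [7, Theorem 3.3]. This result has grown into the lower bound theory, which covers sparse recovery [3], box constraints [2], isotropic models [11, 12], and stationary points and other data terms [9, 10, 13]. These works concern PFs that are nonsmooth at zero.

For smooth PFs, [7, Theorem 3.1] gives (1.4) for large $\beta$, with $\tau<\theta_0<\mathcal T<\theta_1$, *provided that the $g_i$ are linearly independent*. This fails for the differences between neighboring pixels of an image. For images, [7] treats only the boundary of a region all of whose boundary differences are already known to exceed $\theta_0$. The general case is left open there, with the expectation that differences still stay away from $\mathcal T$. We know of no later work that settles it.

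Our objective is to settle this case. A gap exists for every family $\{g_i\}$, but linear dependence can move it to the right. The expectation about $\mathcal T$ is false for local minimizers, and true for global minimizers when $\beta$ is large.

**Outline of the paper.** Section 2 shows these effects on six pixels. The main result, Theorem 3.1, gives (1.4) for arbitrary $A$ and $\{g_i\}$ and contains Theorems 3.1 and 3.3 of [7]. The rest of section 3 examines the optimality of the thresholds and treats (1.3). Section 4 is devoted to global minimizers, and section 5 interprets the results. Propositions and lemmas are proved in the appendix.

**Notation.** The norm $\|\cdot\|$ is the Euclidean norm or the associated operator norm. We write $\Omega=\{1,\dots,p\}$, $\mathbb 1_\Sigma$ for the indicator of $\Sigma\subset\Omega$, and $\mathbb 1=\mathbb 1_\Omega$. We speak of *first-order differences* if $g_i^Tx=x[i_1]-x[i_2]$ for all $i$. The indices $i$ are then the *links* of a graph on $\Omega$. For $L\subset J$, put $V(L)=\operatorname{span}\{g_i:i\in L\}$, and call $L$ *closed* if $g_i\in V(L)$ implies $i\in L$. The *magnitudes* of a point $\hat x$ are $t_i=|g_i^T\hat x|$, or $t_i=\|G_i\hat x\|$ under (1.3).

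## 2. Illustration using an image of six pixels

Take a $2\times3$ image with its seven links, $A=I$, and the PF (f5), so that $\varphi''(t)=2(1-3t^2)/(1+t^2)^3$. Let

$$\hat x=\begin{bmatrix}1/3&0&1/3\\2/3&1&2/3\end{bmatrix},\qquad y=\hat x+\frac\beta2\nabla\Phi(\hat x).$$

Then $\nabla\mathcal F_y(\hat x)=0$. The central link $j$ has magnitude $1=\mathcal T$. The other six links have magnitude $1/3$ and form two paths of length three joining the ends of $j$. On each path, $\sum(g_i^Tv)^2\ge(g_j^Tv)^2/3$. Since $\varphi''(1/3)=0.972$ and $\varphi''(1)=-0.5$,

$$D^2\mathcal F_y(\hat x)(v,v)\ge2\|v\|^2+\beta\,(0.648-0.5)(g_j^Tv)^2.$$

Thus, *for every $\beta$, some strict local minimizer has a difference equal to $\mathcal T$.*

Such a stabilization needs a path of links with magnitudes at most $\tau$. If $t_j>5\tau$, no such path joins the ends of $j$. Let $\Sigma$ be the set of pixels reachable from one end by these links. In the direction $\mathbb 1_\Sigma-\frac12\mathbb 1$, only concave terms of $\Phi$ vary, and a local minimum requires $\beta|\varphi''(t_j)|\le3$. So a gap opens beyond $5\tau$ when $\beta$ is large. Section 3 develops this observation.

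Finally, $\hat x^T\nabla\Phi(\hat x)>0$ in the example, so $\mathcal F_y(\hat x)$ grows like $\beta^2$, while $\mathcal F_y(y)\le7\beta$. For large $\beta$ this minimizer is therefore not global. This motivates section 4.

## 3. The gap at a local minimizer

### 3.1. Arbitrary difference operators

For $j\in J$, define

$$\kappa_j=\max\Big\{\sum_{i\in B}|c_i| : B\subset J,\ \{g_i\}_{i\in B}\text{ linearly independent},\ g_j=\sum_{i\in B}c_ig_i\Big\}.\tag{3.1}$$

The maximum is over a finite set, and $B=\{j\}$ gives $\kappa_j\ge1$. When $g_j\notin V(L)$, put

$$m_j(L)=\min\{\|Av\|^2: v\perp V(L),\ g_j^Tv=1\}.\tag{3.2}$$

Let $m_j$ be the largest $m_j(L)$ over these sets $L$. Put $\kappa=\max_j\kappa_j$ and $m=\max_jm_j$.

**Theorem 3.1.** *Let $\mathcal F_y$ be given by (1.1)–(1.2), with $A$ and $\{g_i\}$ arbitrary, and let H1 and H2 hold.*

(i) *For all $\beta>0$ and $y\in\mathbb R^q$, every local minimizer $\hat x$ satisfies*

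$$|g_j^T\hat x|\le\kappa_j\tau\quad\text{or}\quad\beta\,|\varphi''(g_j^T\hat x)|\le2m_j\qquad\forall j\in J.\tag{3.3}$$

(ii) *If $\kappa\tau\le\theta_0<\theta_1$ and $\beta|\varphi''|>2m$ on $(\theta_0,\theta_1)$, then (1.4) holds for all data and all local minimizers. In particular, if $\varphi''<0$ on $(\tau,\infty)$, this is true for any prescribed $\kappa\tau<\theta_0<\theta_1<\infty$ as soon as*

$$\beta>\frac{2m}{\min_{[\theta_0,\theta_1]}|\varphi''|}.$$

(iii) *For first-order differences, $\kappa\le p-1$ and $m\le\|A\|^2p/4$.*

*Remark 1.* If the $g_i$ are linearly independent, then $\kappa=1$. If $\tau=0$, the first alternative in (3.3) is $g_j^T\hat x=0$. In both cases the test vectors of [7] are admissible in (3.2), so $m\le\mu^2\|A^TA\|$ for the corresponding constant $\mu$ of [7]. Hence (ii) contains Theorems 3.1 and 3.3 of [7]. The second-order test below also comes from [7]. The new point is that, when no test vector exists, the difference is bounded by $\kappa_j\tau$.

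*Proof. Statements (i) and (ii).* Let $L=\{i:t_i\le\tau\}$. Suppose first that $g_j\in V(L)$. Choose $B\subset L$ indexing a basis of $V(L)$, and write $g_j=\sum_{i\in B}c_ig_i$. Then $t_j\le\tau\sum_B|c_i|\le\kappa_j\tau$.

Suppose next that $g_j\notin V(L)$, and let $v$ solve (3.2). Along $\hat x+\varepsilon v$, the terms of $\Phi$ indexed by $L$ are constant. The other terms have $t_i>\tau\ge0$, so they are $\mathcal C^2$ near $\varepsilon=0$. As $j\notin L$, minimality and H2 give

$$0\le2\|Av\|^2+\beta\sum_{i\notin L}\varphi''(t_i)(g_i^Tv)^2\le2m_j-\beta|\varphi''(t_j)|.\tag{3.4}$$

This proves (i), and (ii) follows.

*Statement (iii).* We have $g_j\in V(L)$ exactly when a path of links of $L$ joins the two pixels of $j$. Indeed, a path expresses $g_j$ as a signed sum of at most $p-1$ vectors $g_i$. If there is no path, let $\Sigma$ be the component of $j_1$ in $(\Omega,L)$. Then $v=\mathbb 1_\Sigma-\frac12\mathbb 1$ satisfies $v\perp V(L)$ and $g_j^Tv=1$. The representation in (3.1) is unique for each $B$, so $\kappa_j\le p-1$. Since $\|v\|^2=p/4$, the bound on $m$ follows. ∎

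### 3.2. Optimality for smooth at zero potential functions

Let $\mathcal D_j(\beta)$ be the set of all values $|g_j^T\hat x|$, where $y$ ranges over $\mathbb R^q$ and $\hat x$ over the local minimizers of $\mathcal F_y$. Put $\mathcal D(\beta)=\bigcup_j\mathcal D_j(\beta)$. We construct elements of these sets by making the unwanted differences very large.

**Lemma 3.2.** *Let $A$ be injective, and let $\varphi$ be even and $\mathcal C^2$ on $\mathbb R$, with $\varphi''(t)\to0$ as $t\to\infty$. Let $L$ be closed, and let $x$ be such that*

$$Q(v)=2\|Av\|^2+\beta\sum_{i\in L}\varphi''(g_i^Tx)(g_i^Tv)^2$$

*is positive definite. Then, for some $y$, the function $\mathcal F_y$ has a strict local minimizer $\hat x$ with $g_i^T\hat x=g_i^Tx$ for all $i\in L$.*

The factor $\kappa_j$ in (3.3) cannot be reduced for any family $\{g_i\}$.

**Proposition 3.3.** *Let $A$ be injective, $\tau=1/\sqrt3$, $j\in J$, and $0<t^*<\kappa_j\tau$. There is a $\mathcal C^\infty$ PF satisfying H1 and H2 such that $[0,t^*]\subset\mathcal D_j(\beta)$ for every $\beta>0$. Its second derivative vanishes at infinity and has the same sign and intervals of monotonicity as that of (f5).*

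This PF satisfies the assumptions on $\varphi$ in [7, Theorem 3.1], with $\mathcal T=\sqrt3\,\tau$. Suppose that three or more of the $g_i$ form a minimal dependent set. Solving their linear relation for a vector whose coefficient has the least modulus gives $\kappa\ge2>\sqrt3$. So the gap cannot in general contain $\mathcal T$.

For images and fixed standard PFs, Theorem 3.1 is sharp in the following sense.

**Proposition 3.4.** *Consider an $N\times N$ image, $N\ge128$, $p=N^2$, with one first-order difference for each pair of horizontally or vertically adjacent pixels. Let $A=I$, and let $\varphi$ be (f5) or (f6). For every $\beta>0$,*

$$\mathcal D(\beta)\subset[0,(p-1)\tau]\cup\Big\{t>\tau:\beta|\varphi''(t)|\le\frac p2\Big\},\tag{3.5}$$

$$\mathcal D(\beta)\supset\Big[0,\frac{p\tau}{32}\Big]\cup\Big\{t>\tau:\beta|\varphi''(t)|\le\Big(1-\frac3N\Big)\frac p2\Big\}.\tag{3.6}$$

For large $t$, $|\varphi''(t)|$ has order $t^{-4}$ for (f5) and $t^{-2}$ for (f6). Hence a gap valid for all data first appears when $\beta$ has order $p^5$ and $p^3$, respectively.

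### 3.3. Optimality for nonsmooth at zero potential functions

When $\tau=0$, the best threshold can be found exactly. For a closed set $L$ with $j\notin L$, let $L'$ be the set of $i\notin L$ such that $g_i-c_ig_j\in V(L)$ for some real $c_i$. This $c_i$ is unique and nonzero, and $j\in L'$. Define

$$f_j(t)=\max_{L\text{ closed},\ j\notin L}\Big\{2m_j(L)+\beta\sum_{i\in L'}c_i^2\varphi''(c_it)\Big\},\qquad\theta_j^*=\inf\{t>0:f_j(t)\ge0\}.$$

**Proposition 3.5.** *Let $A$ be injective and let H1 hold. Assume that $\varphi'(0^+)\in(0,\infty]$ and that $\varphi''$ increases strictly on $(0,\infty)$ with limit $0$. Then, for every $\beta>0$,*

$$(\theta_j^*,\infty)\subset\mathcal D_j(\beta)\subset\{0\}\cup[\theta_j^*,\infty).$$

Under these assumptions, $\min_j\theta_j^*$ is the best possible $\theta_1$ in [7, Theorem 3.3].

### 3.4. Isotropic regularization

Under (1.3) there is a new obstacle. The function $z\mapsto\varphi(\|z\|)$ has positive curvature $\varphi'(\|z\|)/\|z\|$ in the directions orthogonal to $z$, however large $z$ is. We use two constructions, which serve again in section 4.

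Given $\hat x$ and $s\ge0$, let $L=\{i:t_i\le s\}$. Let $u_s$ be the orthogonal projection of $\hat x$ onto $(\bigcap_{i\in L}\ker G_i)^\perp$, with $u_s=0$ if $L=\emptyset$. On this subspace $\max_{i\in L}\|G_i\cdot\|$ is a norm, and there are finitely many sets $L$. Hence there is $\Gamma\ge1$, depending only on $A$ and the $G_i$, such that

$$G_iu_s=G_i\hat x\ \text{ if }t_i\le s,\qquad\max\Big\{\|u_s\|,\ \|Au_s\|,\ \max_{i\in J}\|G_iu_s\|\Big\}\le\Gamma s.\tag{3.7}$$

Next, given $t_j>0$ and $K>1$, there is a magnitude $b$ such that

$$t_j\le b\le K^rt_j\quad\text{and no magnitude lies in }(b,Kb).\tag{3.8}$$

To find it, start at $t_j$ and pass to the next larger magnitude as long as the ratio is less than $K$.

**Theorem 3.6.** *Let $\mathcal F_y$ be given by (1.1) and (1.3), and let H1 and H3 hold. Put $K=64r\Gamma^2/\eta$ and*

$$\theta_0=K^r\sigma,\qquad\theta_1=K^{-r}\inf\{t\ge\sigma:\eta\beta\varphi'(t)\le128\,\Gamma^2t\}.$$

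*For every $y$ and every local minimizer $\hat x$, each $\|G_j\hat x\|$ is at most $\theta_0$ or at least $\theta_1$.*

*Remark 2.* Here $\theta_0$ does not depend on $\beta$. Since $\varphi'>0$, we have $\theta_1\to\infty$ as $\beta\to\infty$, so the gap is nonempty for large $\beta$. For nonsmooth PFs, isotropic lower bounds are due to Zeng and Wu [11, 12]. The contribution of Theorem 3.6 is to allow smooth PFs.

*Proof.* Let $t_j>K^r\sigma$. The other $r-1$ magnitudes miss one of the $r$ intervals $(K^k\sigma,K^{k+1}\sigma]$, $0\le k<r$. Call it $(a,Ka]$. Take $b$ as in (3.8) and put $v=u_b-u_a$.

If $t_i\le a$, then $G_iv=0$. If $t_i>a$, let $\rho_i$ and $\nu_i$ be the lengths of the components of $G_iv$ parallel and orthogonal to $G_i\hat x$. The second derivative of the $i$th term of $\Phi$ in the direction $v$ is

$$\omega_i=\varphi''(t_i)\rho_i^2+\frac{\varphi'(t_i)}{t_i}\nu_i^2\le\frac{\varphi'(t_i)}{t_i}(\nu_i^2-\eta\rho_i^2).$$

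If $a<t_i\le b$, then $t_i>Ka$ and $G_iv=G_i\hat x-G_iu_a$, where $\|G_iu_a\|\le\Gamma t_i/K\le\eta t_i/64$. Thus $\rho_i\ge t_i/2$ and $\nu_i^2\le\eta t_i^2/8$, whence $\omega_i\le-\eta t_i\varphi'(t_i)/8$. At least one of these $t_i$ equals $b$.

If $t_i>b$, then $t_i\ge Kb$, $\varphi'(t_i)\le\varphi'(b)$, and $\|G_iv\|\le2\Gamma b$. Thus $\omega_i\le4\Gamma^2b\varphi'(b)/K$.

Adding these estimates, minimality yields

$$0\le8\Gamma^2b^2+\beta b\varphi'(b)\Big(\frac{4r\Gamma^2}K-\frac\eta8\Big)=8\Gamma^2b^2-\frac{\eta\beta}{16}\,b\varphi'(b).$$

Hence $b\ge K^r\theta_1$, and (3.8) gives $t_j\ge\theta_1$. ∎

## 4. The gap at a global minimizer

### 4.1. Thresholds for large $\beta$

Assume H1 and H3. For $s\ge2\sigma$ and $M\ge1$,

$$\varphi'(Ms)\le M^{-\eta}\varphi'(s),\qquad s\varphi'(s)\le2\varphi(s),\qquad\varphi(Ms)\le5M^{1-\eta}\varphi(s).\tag{4.1}$$

The first inequality holds because $t^\eta\varphi'(t)$ is nonincreasing on $[\sigma,\infty)$. The second follows from concavity on $[s/2,s]$. The third follows by integrating the first and using the second.

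Put $\beta_0=4\sigma^2/\varphi(2\sigma)$. By (4.1), for $\beta\ge\beta_0$ the equation

$$\Theta^2=\beta\varphi(\Theta)\tag{4.2}$$

has a largest root $\Theta\ge2\sigma$. As $\beta\to\infty$, we have $\Theta\to\infty$ and $\Theta/\beta=\varphi(\Theta)/\Theta\to0$.

**Theorem 4.1.** *Let $\mathcal F_y$ be given by (1.1) and (1.3), and let H1 and H3 hold. There are $c\in(0,1]$ and $C>0$, depending only on $A$, $\{G_i\}$, and $\varphi$, with the following property. For $\beta\ge\beta_0$, every $y$, and every global minimizer $\hat x$, each $\|G_j\hat x\|$ is at most $\theta_0$ or at least $\theta_1$, where*

$$\theta_0=\sup\big(\{0\}\cup\{t\in(0,2\sigma):\varphi'(t)\le C\Theta/\beta\}\big),\qquad\theta_1=c\,\Theta.$$

*In particular, $\theta_0\to0$ and $\theta_1\to\infty$ as $\beta\to\infty$.*

*Remark 3.* If $\varphi'(0^+)>0$, then $\theta_0=0$ for large $\beta$. If $\varphi$ is $\mathcal C^2$ on $\mathbb R$ and $\varphi''(0)>0$, then $\theta_0=O(\Theta/\beta)$. For (f5) and (f7) the gap therefore runs from order $\beta^{-1/2}$ to order $\beta^{1/2}$, and it contains $\mathcal T$ for large $\beta$. In [7, Propositions 3.2 and 3.4], an upper threshold of order $\beta^{1/2}$ is obtained for the truncated quadratic and "0-1" PFs with independent $g_i$.

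The proof uses the vector $\xi=2A^T(y-A\hat x)/\beta$ and a first-order estimate, of the kind used for non-Lipschitz PFs in [9, 10, 13].

**Lemma 4.2.** *Under H1 and (1.3), every local minimizer satisfies $\sum_{t_i>0}\varphi'(t_i)\le(1+\Gamma)^r\|\xi\|$.*

*Proof of Theorem 4.1.* Global minimality means that

$$\xi^Tv\le\Phi(\hat x+v)-\Phi(\hat x)+\|Av\|^2/\beta\qquad\forall v\in\mathbb R^p.\tag{4.3}$$

*Magnitudes below $2\sigma$.* For $s,t\ge0$ we have $\varphi(t+s)-\varphi(t)\le\varphi(\sigma+s)$. This follows from monotonicity if $t\le\sigma$, and from concavity on $[\sigma,\infty)$ otherwise. Put $\gamma=\max_i\|G_i\|$. For $\|v\|=\Theta$, (4.1) gives

$$\Phi(\hat x+v)-\Phi(\hat x)\le r\varphi((1+\gamma)\Theta)\le5r(1+\gamma)\varphi(\Theta).$$

By (4.2) and (4.3),

$$\|\xi\|\le C_1\Theta/\beta,\qquad C_1=5r(1+\gamma)+\|A\|^2.\tag{4.4}$$

With $C=(1+\Gamma)^rC_1$, Lemma 4.2 shows that $t_j<2\sigma$ implies $t_j\le\theta_0$.

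*Magnitudes at least $2\sigma$.* Let $t_j\ge2\sigma$, and take $b$ as in (3.8) with $K=(4r\Gamma)^{1/\eta}$. Subtracting $u_b$ from $\hat x$ cancels all magnitudes up to $b$. The others are at least $Kb$ and increase by at most $\Gamma b$. By concavity and (4.1),

$$\Phi(\hat x-u_b)-\Phi(\hat x)\le-\varphi(b)+r\Gamma b\,\varphi'(Kb)\le-\varphi(b)/2.$$

Now (4.3) with $v=-u_b$, together with (4.4), gives

$$\varphi(b)/2\le C_1\Gamma b\,\Theta/\beta+\Gamma^2b^2/\beta.$$

Put $C_2=2\Gamma(C_1+\Gamma)$. If $b\le\Theta$, it follows from (4.1) and (4.2) that

$$\frac{\varphi(b)}b\le C_2\frac{\varphi(\Theta)}\Theta\le5C_2\Big(\frac b\Theta\Big)^\eta\frac{\varphi(b)}b.$$

So $b\ge(5C_2)^{-1/\eta}\Theta$, which also holds if $b>\Theta$. By (3.8), $t_j\ge c\Theta$ with $c=K^{-r}(5C_2)^{-1/\eta}$.

Finally, $\theta_0\to0$ because $\varphi'$ has a positive minimum on each interval $[a,2\sigma]$ with $a>0$. ∎

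The orders in $\beta$ cannot be improved.

**Proposition 4.3.** *In Theorem 4.1, let $A$ be injective. There are $c',C'>0$ such that the following holds for all large $\beta$.*

(i) *For some $y$, a global minimizer has a magnitude in $[\Theta,C'\Theta]$.*

(ii) *If $\varphi$ is $\mathcal C^2$ on $\mathbb R$ and $\varphi''(0)>0$, then for some $y$ a global minimizer has a magnitude in $[c'\Theta/\beta,C'\Theta/\beta]$.*

### 4.2. An estimate independent of the image size

The constants above depend on the size of the image. This dependence disappears if a small proportion of exceptional differences is allowed.

**Theorem 4.4.** *Let $\mathcal F_y$ be given by (1.1)–(1.2) with first-order differences, and let H1 and H2 hold. Let $\hat x$ be a global minimizer, for any $\beta>0$ and any $y$.*

(i) *For every $\lambda>\tau$,*

$$\sum_{t_i\le\lambda}\Big(\varphi(t_i)-\frac{\varphi(\lambda)}\lambda t_i\Big)\le\frac{\|A\|^2p\lambda^2}{12\beta}.\tag{4.5}$$

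(ii) *Suppose also that $\delta\min\{t^2,1\}\le\varphi(t)\le1$ for all $t$ and some $\delta>0$. If $b\ge1$ and $b>\tau$, then*

$$\sum_{t_i\le b}\varphi(t_i)\le\frac{2\|A\|^2p\,b^2}{3\delta^2\beta}+\frac{\delta r}{4b^2}.\tag{4.6}$$

*Remark 4.* Statement (ii) covers (f5), (f7), and (f9). If every pixel belongs to a link, then $p\le2r$. For $\beta>\max\{1,\tau^4\}$ and $a>0$, the choice $b=\beta^{1/4}$ then gives

$$\frac{\sharp\{i:a\le t_i\le\beta^{1/4}\}}r\le\frac1{\varphi(a)\sqrt\beta}\Big(\frac{4\|A\|^2}{3\delta^2}+\frac\delta4\Big).\tag{4.7}$$

The scale $\beta^{1/4}$ is that of the contrast threshold of the weak string of Blake and Zisserman [1]. The proof compares $\hat x$ with a randomly shifted quantization of itself. This device is the subtractive dither of Roberts [8], and it is related to the randomized rounding of labels in [6].

*Proof. Statement (i).* Let $U$ be uniform on $[0,\lambda)$, and define the random vector $v$ by

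$$\hat x[k]+v[k]=\lambda\Big\lfloor\frac{\hat x[k]+U}\lambda\Big\rfloor+\frac\lambda2-U,\qquad k\in\Omega.$$

Each $v[k]$ is uniform on $(-\lambda/2,\lambda/2]$. Hence $\mathbb Ev=0$ and $\mathbb E\|Av\|^2\le\|A\|^2p\lambda^2/12$.

The difference $g_i^T(\hat x+v)$ lies in $\lambda\mathbb Z$, at distance less than $\lambda$ from its mean $g_i^T\hat x$. Therefore $\mathbb E\varphi(g_i^T(\hat x+v))=\varphi_\lambda(t_i)$, where $\varphi_\lambda$ is the piecewise linear interpolant of $\varphi$ on $\lambda\mathbb Z$. Taking expectations in (4.3), which uses only global minimality, we obtain

$$\sum_{i\in J}\big(\varphi(t_i)-\varphi_\lambda(t_i)\big)\le\frac{\|A\|^2p\lambda^2}{12\beta}.$$

By H2, the terms with $t_i>\lambda$ are nonnegative. Dropping them gives (4.5).

*Statement (ii).* Take $\lambda=2b/\delta$, and put $d(t)=\varphi(t)-t\varphi(\lambda)/\lambda$. Then $d(t)-\varphi(t)/2\ge\varphi(t)/2-t/\lambda$. On $[0,1]$ the right side is at least $\delta t^2/2-t/\lambda\ge-1/(2\delta\lambda^2)$, and on $[1,b]$ it is nonnegative. On $[b,\lambda]$, the function $d$ is concave and nonnegative at both ends, so $d\ge0$. The left side of (4.5) is thus at least $\frac12\sum_{t_i\le b}\varphi(t_i)-r/(2\delta\lambda^2)$, which yields (4.6). ∎

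For $b=\beta^{1/4}$, the order $p/\sqrt\beta$ in (4.6) is attained.

**Proposition 4.5.** *Let $A=I$, let $\varphi$ be (f5), and let $g_i^Tx=x[i+1]-x[i]$ for $1\le i<p$. Let $\beta\ge1$, let $\ell=\lceil16\sqrt\beta\rceil$ divide $p$, and put $y[k]=k/\sqrt{8\ell}$. Then every global minimizer satisfies $\sum_{t_i<1}\varphi(t_i)\ge3p/(1024\,\ell)$.*

## 5. Conclusion: local versus global minimizers

Linear independence is not needed for differences to split into small and large ones. Its role in [7] is to place the gap around $\mathcal T$. On an image, a difference in the concave range can be held in place by a chain of differences in the convex range, and $\kappa\tau$ measures how far such chains reach. For (f5) and (f6) the reach has order $p$, so no useful classification is valid for all local minimizers of a large image.

Global minimizers behave much better. Their differences avoid $\mathcal T$ for large $\beta$. Under the assumptions of (4.7), all but a proportion $O(\beta^{-1/2})$ do so at every image size.

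We have not optimized the constants in Theorems 3.6 and 4.1, which depend at least exponentially on $r$. Proposition 4.5 concerns the sum in (4.6), and we do not know whether the rate of the count (4.7) is optimal. We also leave open whether, for (f5)–(f7), global minimizers on square images have a gap without exceptions for some $\beta$ independent of $p$.

## 6. Appendix

**Proof of Lemma 3.2.** Since $L$ is closed, no $g_i$ with $i\notin L$ is orthogonal to all of $V(L)^\perp$. A real vector space is not a finite union of proper subspaces, so there is $w\perp V(L)$ with $g_i^Tw\ne0$ for all $i\notin L$. Put $\hat x=x+Mw$. The Hessian of $\mathcal F_y$ at $\hat x$ is independent of $y$ and converges to $Q$ as $M\to\infty$. Fix $M$ so that it is positive definite. As $A^T$ is onto, some $y$ satisfies $2A^Ty=2A^TA\hat x+\beta\nabla\Phi(\hat x)$. Then $\hat x$ is stationary, hence a strict local minimizer. ∎

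**Proof of Proposition 3.3.** Let $\varphi_0$ be (f5). For $M>0$, define $\varphi$ by

$$\varphi(0)=\varphi'(0)=0,\qquad\varphi''=\exp(M\varphi_0'')-1.$$

Then $\varphi''$ has the stated shape, and $\varphi''\ge-1$. Also $\varphi''\ge M\varphi_0''$, so $\varphi'\ge M\varphi_0'>0$ on $(0,\infty)$. Thus H1 and H2 hold.

Let $B$ and $(c_i)$ attain the maximum in (3.1). The set $L=\{i:g_i\in V(B)\}$ is closed and contains $j$. There is $\Lambda>0$ such that

$$\sum_{i\in L\setminus B}(g_i^Tv)^2\le\Lambda\sum_{i\in B}(g_i^Tv)^2\qquad\forall v.$$

Since $t^*/\kappa_j<\tau$, we can choose $M$ so that $\varphi''\ge\Lambda$ on $[0,t^*/\kappa_j]$. Given $t\in[0,t^*]$, independence provides $x$ with $g_i^Tx=\pm t/\kappa_j$ for $i\in B$, the signs being those of the $c_i$. Then $g_j^Tx=t$, and $Q(v)\ge2\|Av\|^2$ for every $\beta$. Lemma 3.2 applies. ∎

**Proof of Proposition 3.4.** Inclusion (3.5) follows from Theorem 3.1. For (3.6), note that the set of all links having both ends in a given set of pixels is closed. We apply Lemma 3.2 to such sets. A single link gives $[0,\tau]\subset\mathcal D(\beta)$.

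*Step 1: an inequality for the PF.* Put $\psi(t)=t\varphi''(t)$. Let $a=1/6$ for (f5) and $a=3/10$ for (f6). In both cases $3a\le\tau$ and $2\tau/3\le7a/3<\tau$. We claim that

$$2\psi(s)+\psi(t)\ge0\qquad\forall s\in[a,7a/3],\ \forall t>0.\tag{6.1}$$

For (f5), $\psi'$ has the sign of $9t^4-14t^2+1$. The minimum of $\psi$ on $(0,\infty)$ is at $t^2=(7+2\sqrt{10})/9$ and exceeds $-0.55$. Moreover, $\psi(1/6)>0.281$ and $\psi(7/18)>0.278$.

For (f6), $\psi(t)=\frac12\sin(4\arctan t)\ge-\frac12$, while $\psi(0.3)>0.45$ and $\psi(0.7)>0.32$.

In both cases $\psi$ first increases and then decreases on $(0,\tau)$. Its minimum on $[a,7a/3]$ is therefore at an endpoint, and (6.1) follows.

*Step 2: two long paths.* Let $k$ be the largest even integer with $4k-3\le N$, so that $N\le4k+4$. Let $n\in\{3,7,11,\dots,2k^2-1\}$. We construct a set of pixels whose links are exactly one link $j$ and two paths of $n$ links joining the ends of $j$, with no other common pixel.

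Use coordinates in $\mathbb Z^2$, and let $j$ join $(0,0)$ and $(1,0)$. We first find a chordless cycle of length $n+1$ through $j$ in the quadrant $\{z_1\le1,\ z_2\ge0\}$. For $n=3$, take the unit square.

For $n>3$, use the coarse grid with nodes $(1-2k_1,2k_2)$, $0\le k_1,k_2<k$. Its bottom row of cells, together with every second column of cells starting at the corner $(1,0)$, forms a comb of $k^2/2-1$ cells. List these cells from the corner along the bottom row, and then up each tooth in turn. Each new cell meets the preceding ones in exactly one side. So the first $\ell$ cells are bounded by a simple cycle that contains $j$ and consists of $2\ell+2$ coarse sides, that is, $4\ell+4$ links. Take $n=4\ell+3$.

This cycle has no chord. Indeed, by parity, two adjacent pixels on it are a coarse node and the midpoint of a coarse side ending at that node. A side whose midpoint is on the cycle lies entirely in the cycle.

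Now add the image of the cycle under $(z_1,z_2)\mapsto(1-z_1,-z_2)$, which lies in $\{z_1\ge0,\ z_2\le0\}$. The two quadrants share only the ends of $j$. Once these two pixels are removed, no link joins one quadrant to the other. The union has the required form, and it fits in a square of $4k-3$ pixels per side.

*Step 3: the interval $[0,p\tau/32]$.* Let $t\in[na,7na/3]$, and let $x$ increase from $0$ to $t$ in equal steps along each of the two paths. Since $\varphi''(t/n)>0$, the Cauchy–Schwarz inequality and (6.1) give

$$Q(v)\ge2\|v\|^2+\frac\beta t\big(2\psi(t/n)+\psi(t)\big)(g_j^Tv)^2\ge2\|v\|^2.$$

Hence $t\in\mathcal D(\beta)$. Consecutive values of $n$ have ratio at most $7/3$, and $3a\le\tau$. Thus $\mathcal D(\beta)$ contains $[0,\frac73a(2k^2-1)]$. Since $k\ge2$, we have $(2k^2-1)/p\ge(2k^2-1)/(4k+4)^2\ge7/144$. The right endpoint is therefore at least $7p\tau/216>p\tau/32$.

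*Step 4: large values.* Let $t\ge p\tau/32$ satisfy $\beta|\varphi''(t)|\le(1-3/N)p/2$. Let $\Sigma_1$ consist of the columns to the left of column $\lceil N/2\rceil$ and one pixel $j_1$ of that column. Let $\Sigma_2$ consist of the columns to its right. Exactly one link $j=(j_1,j_2)$ joins these two sets. Each $\Sigma_l$ has at least $n_0=N(N-2)/2$ pixels, and each of its pixels is joined to $j_l$ by a path of at most $2N$ links inside $\Sigma_l$.

Take $x=t\mathbb 1_{\Sigma_2}$, and let $L$ be the set of links inside $\Sigma_1\cup\Sigma_2$. Given $v$, put $S_l=\sum_{z\in\Sigma_l}v[z]^2$, and let $E_l$ be the sum of $(g_i^Tv)^2$ over the links inside $\Sigma_l$. Since $\varphi''(0)=2$,

$$Q(v)=P-\beta|\varphi''(t)|(g_j^Tv)^2,\qquad P=2\|v\|^2+2\beta(E_1+E_2).$$

Some pixel of $\Sigma_l$ has $|v|\le\sqrt{S_l/n_0}$, so $|v[j_l]|\le\sqrt{S_l/n_0}+\sqrt{2NE_l}$. By the Cauchy–Schwarz inequality, $(g_j^Tv)^2\le P\,(1/n_0+2N/\beta)$.

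Both PFs satisfy $|\varphi''(t)|\le2/t^2$ for $t\ge\tau$, and $\tau^2\ge1/3$. Hence $2N|\varphi''(t)|\le12288/N^3\le1/N$, and

$$\beta|\varphi''(t)|\Big(\frac1{n_0}+\frac{2N}\beta\Big)\le\frac{N-3}{N-2}+\frac1N<1.$$

So $Q$ is positive definite, and $t\in\mathcal D(\beta)$. ∎

**Proof of Proposition 3.5.** *Second inclusion.* Let $\hat x$ be a local minimizer with $t_j>0$. The set $L=\{i:t_i=0\}$ is closed and does not contain $j$. Let $v$ solve (3.2). For $i\in L'$ we have $g_i^Tv=c_i$ and $t_i=|c_i|t_j$. Keeping all these terms in the first inequality of (3.4) gives $f_j(t_j)\ge0$.

*First inclusion.* Let $t>\theta_j^*$. Since $f_j$ is strictly increasing, some closed $L$ with $j\notin L$ satisfies

$$2m_j(L)+\beta\sum_{i\in L'}c_i^2\varphi''(c_it)>0.\tag{6.2}$$

Choose $x\perp V(L)$ with $g_j^Tx=t$. The set $L\cup L'$ is closed. Choose $w$ for this set as in the proof of Lemma 3.2, and put $\hat x=x+Mw$. For large $M$, the function $E(z)=\|Az-y\|^2+\beta\sum_{i\notin L}\varphi(g_i^Tz)$ is $\mathcal C^2$ near $\hat x$. As $M\to\infty$, its Hessian at $\hat x$, restricted to $V(L)^\perp$, tends to

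$$2\|Av\|^2+\beta(g_j^Tv)^2\sum_{i\in L'}c_i^2\varphi''(c_it).$$

This form is positive for $v\ne0$, by injectivity if $g_j^Tv=0$, and by (3.2) and (6.2) otherwise. Fix $M$ so that the restricted Hessian is positive definite, and choose $y$ so that $\nabla E(\hat x)=0$.

By compactness of the unit sphere, $D^2E(\hat x)+2R\sum_{i\in L}g_ig_i^T$ is positive definite for some $R>0$. So $\hat x$ is a strict local minimizer of $E(z)+R\sum_{i\in L}(g_i^Tz)^2$. Since $\varphi'(0^+)>0$, we have $\beta\varphi(s)\ge Rs^2$ for small $s$. Thus $\mathcal F_y$ dominates this function near $\hat x$, with equality at $\hat x$. Hence $t\in\mathcal D_j(\beta)$. ∎

**Proof of Lemma 4.2.** Let $s_1>s_2>\cdots$ be the distinct positive magnitudes, and put $S_k=\sum_{t_i=s_k}\varphi'(t_i)$. Zero magnitudes remain zero along $\hat x+\varepsilon u_{s_k}$, so $\mathcal F_y$ is differentiable along this line at $\varepsilon=0$. Its derivative vanishes, which reads

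$$\sum_{0<t_i\le s_k}t_i\varphi'(t_i)=\xi^Tu_{s_k}-\sum_{t_i>s_k}\frac{\varphi'(t_i)}{t_i}(G_i\hat x)^TG_iu_{s_k}.$$

The left side is at least $s_kS_k$. By (3.7), $S_k\le\Gamma(\|\xi\|+\sum_{l<k}S_l)$. Induction gives $\|\xi\|+\sum_{l\le k}S_l\le(1+\Gamma)^k\|\xi\|$. ∎

**Proof of Proposition 4.3.** Global minimizers exist because $\mathcal F_y$ is coercive and lower semicontinuous.

*Statement (i).* Choose $u$ with $\|G_1u\|=1$, and let $y=h\Theta Au$ with $h>0$. Then $h\Theta u-\hat x=\frac\beta2(A^TA)^{-1}\xi$. By (4.4), $|t_1-h\Theta|\le C_3\Theta$, where $C_3$ is independent of $h$ and $\beta$. Take $h=C_3+1$.

*Statement (ii).* The subspace $Z=\bigcap_i\ker G_i$ is proper, so there is $u$ with $\|Au\|=1$ and $Au\perp AZ$. Fix $\varepsilon>0$ with $\varepsilon^2<c/5$, and put $y=\varepsilon\Theta Au$. Comparing $\hat x$ with $0$ and using (4.1) and (4.2), we get for large $\beta$

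$$\Phi(\hat x)\le\varepsilon^2\varphi(\Theta)<\varphi(c\Theta).$$

By Theorem 4.1, $s=\max_it_i$ satisfies $s\le\theta_0=O(\Theta/\beta)$.

Stationarity gives $\xi=\nabla\Phi(\hat x)$, and $\varphi'(t)=O(t)$ near zero. Hence $\xi^Tu\le C_4s$ for a constant $C_4$. The linear form $x\mapsto(Au)^TAx$ vanishes on $Z$, so $|(Au)^TA\hat x|\le C_4s$ after enlarging $C_4$. Therefore

$$\varepsilon\Theta=\frac\beta2\xi^Tu+(Au)^TA\hat x\le C_4\Big(\frac\beta2+1\Big)s,$$

which is the required lower bound on $s$. ∎

**Proof of Proposition 4.5.** Put $h=(8\ell)^{-1/2}$. Then $\mathcal F_y(\hat x)\le\mathcal F_y(y)\le\beta p/(8\ell)$. Divide $\Omega$ into $p/\ell$ blocks of $\ell$ consecutive samples, and assign to each block its data terms and its internal links. At least three quarters of the blocks cost less than $\beta/2$. In such a block every $t_i<1$, since $\varphi(1)=1/2$.

On one block, the distance from $y$ to the constant vectors is $h\sqrt{\ell(\ell^2-1)/12}\ge h\ell^{3/2}/4$. If the oscillation of $\hat x$ on the block were at most $h\ell/4$, its distance to the constant vectors would be at most $h\ell^{3/2}/8$. The data terms would then cost at least $h^2\ell^3/64=\ell^2/512\ge\beta/2$.

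So on each block of cost less than $\beta/2$, the oscillation exceeds $h\ell/4$. By the Cauchy–Schwarz inequality, $\sum t_i^2\ge h^2\ell/16=1/128$ there, and hence $\sum\varphi(t_i)\ge1/256$. Summing over these blocks completes the proof. ∎
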